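\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{One Round, One Step: Convergence and Forgetting Bounds\\
for FedProTIP via a First-Moment Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated continual learning (FCL), clients can protect earlier tasks by
projecting their gradients away from a shared subspace. Cha, Chen, and Vikalo
proved that their method of this kind, FedProTIP, approaches stationarity on
the current task while its loss on earlier tasks grows in a controlled way.
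Their analysis uses three auxiliary lemmas, a mean-square estimate of client
drift, and a weighted Young inequality. We give a shorter proof. A
communication round is a single projected step along an average of stochastic
gradients, and the triangle inequality bounds the bias of that average. Each
guarantee then follows from one application of Cauchy--Schwarz. The argument
uses only hypotheses on which the original proof relies and allows every step
size. It recovers the forgetting bound exactly and improves the convergence
bound: the initial-gap term is halved, and the term quadratic in the step size
disappears.
\end{abstract}

\section{Introduction}

Federated averaging \citep{fedavg} alternates local stochastic gradient steps
with averaging at a server. When tasks arrive one after another, the steps
taken for a new task can undo what was learned on old ones. Gradient
projection counters this by forbidding movement in directions that matter to
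earlier tasks. An analysis of such a method must show that the remaining
directions suffice to learn the new task, and that moving along them does
limited harm to the old ones.

\citet{cha2026} establish both properties for FedProTIP, which projects at
every local step. Their main result is a nonconvex convergence bound for the
current task (their Theorem~1), accompanied by a forgetting bound (their
Theorem~2). Most of the convergence proof concerns \emph{client drift}, the
movement of local models away from the server model. The resulting gradient
error is bounded in mean square, separated from the true gradient by Young's
inequality, and paid for with half of the descent term. However, the theorem
does not need so fine an estimate. The curvature term already contributes an
error of second order in the step size to each round, and the crudest bound on
drift contributes no more than that.

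In this work, we use this observation to prove both theorems from one short
lemma. Our contributions are:
\begin{itemize}
\item We give a self-contained proof of the convergence and forgetting
theorems that needs no mean-square drift bound, no Young inequality, and no
absorption step (Appendix~\ref{app:proofs}).
\item We obtain a convergence bound that is smaller than the original for
every choice of parameters. Its dependence on the fraction $\rho_t$ of
gradient energy that survives projection is $1/\rho_t$, with no $1/\rho_t^2$
term.
\item We show that ``$L$-smooth'' in the original theorem must mean that
gradients are Lipschitz, which is how the original proof uses it. Under the
one-sided inequality displayed in the original assumption alone, the
convergence bound is false (Appendix~\ref{app:smooth}).
\end{itemize}

\section{Related Work}

\subsection{Gradient Projection in Federated Continual Learning}
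GPM \citep{saha2021} builds a protected subspace from past activations in
centralized training. FOT \citep{bakman2024} projects the aggregated update at
the server, whereas FedProTIP \citep{cha2026} projects on the clients.
Guarantees for other FCL mechanisms are given by \citet{keshri2025} for replay
and by \citet{xu2026} for a proximal step at the server. The closest work to
ours is \citet{cha2026}, which contains the only earlier proof of the two
theorems that we know. The model, the assumptions, and the plan of applying
smoothness once per round and telescoping are taken from that paper. Our
forgetting proof is their argument, shortened by sharing its first step with
the convergence proof.

\subsection{Local and Incremental Gradient Methods}
Standard analyses of local SGD bound drift in mean square
\citep{stich2019,yu2019,karimireddy2020}. They treat unprojected updates,
restrict the step size, and use independence between clients to obtain a
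speedup in the number of clients, which the theorems studied here do not
claim. In contrast, we borrow from the older literature on incremental
methods. There, a pass through the data is viewed as one gradient step with an
error proportional to the step size \citep{solodov1998,bertsekas2000}, and
displacement within a pass is bounded by adding up step lengths
\citep{nedic2001}. Describing an inexact stochastic gradient through its bias
and noise is also standard \citep{ajalloeian2020}. We claim none of these
devices as new. Our contribution is to show that they suffice for the
FedProTIP theorems and give a better bound.

\section{Background and Problem Setup}

\subsection{Problem Formulation}
There are $K$ clients and $T$ tasks. On task $t$, client $k$ has data
distribution $\mathcal D_k^{(t)}$ and weight $p_k^{(t)}\ge0$, and the weights
sum to one. For $W\in\R^d$, the local and global losses are
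\[
f_k^{(t)}(W)=\E_{\xi\sim\mathcal D_k^{(t)}}\,\ell(W;\xi),
\qquad
f^{(t)}(W)=\sum_{k=1}^Kp_k^{(t)}f_k^{(t)}(W).
\]
Training begins at a fixed $W^{(0)}$. Task $t$ starts from
$W^{(t,0)}=W^{(t-1)}$, runs for $E_t$ rounds, and ends at
$W^{(t)}=W^{(t,E_t)}$. It uses a step size $\eta_t>0$ and an orthogonal
projector $P^{(t-1)}$ chosen before the task starts, with $P^{(0)}=I$. How the
projector is built plays no role. In round $e$, each client sets
$W_k^0=W^{(t,e-1)}$ and takes $S_t$ steps, after which the server averages:
\begin{equation}\label{eq:alg}
g_k^s=\nabla\ell(W_k^s;\xi_k^s),\qquad
W_k^{s+1}=W_k^s-\eta_tP^{(t-1)}g_k^s,\qquad
W^{(t,e)}=\sum_{k=1}^Kp_k^{(t)}W_k^{S_t}.
\end{equation}
Here $s=0,\dots,S_t-1$, and we drop $(t,e)$ from local quantities. We write
$h_t=S_t\eta_t$ for the total step size of a round, and
$\Delta_t=f^{(t)}(W^{(t,0)})-\inf f^{(t)}$ for the initial gap.

\subsection{The FedProTIP Convergence Bound}
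The assumptions, stated in Appendix~\ref{app:assumptions}, involve a
smoothness constant $L$, a bound $G^2$ on second moments of stochastic
gradients, and two geometric coefficients. Projection keeps at least a
fraction $\rho_t$ of the squared norm of the current gradient. It keeps at
most a fraction $\beta_\tau^{(t-1)}$ of the norm of the gradient of an earlier
task $\tau$. In this notation, Theorem~1 of \citet{cha2026} reads
\begin{equation}\label{eq:original}
\frac1{E_t}\sum_{e=1}^{E_t}\E\bigl\|\nabla f^{(t)}(W^{(t,e-1)})\bigr\|^2
\le
\frac{2\Delta_t}{\rho_tE_th_t}+\frac{Lh_tG^2}{\rho_t}
+\frac{L^2h_t^2G^2}{3\rho_t^2}.
\end{equation}

\section{Methodology}

Adding up the local updates in \eqref{eq:alg} turns a round into one projected
step,
\begin{equation}\label{eq:onestep}
W^{(t,e)}=W^{(t,e-1)}-h_tP^{(t-1)}\bar g,
\qquad
\bar g=\frac1{S_t}\sum_{s=0}^{S_t-1}\sum_{k=1}^Kp_k^{(t)}g_k^s .
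\end{equation}
Expand any task loss along this step. The quadratic term costs at most
$Lh_t^2G^2/2$ in expectation, because $\bar g$ is a convex combination of
stochastic gradients. The expected linear term depends only on the mean of
$\bar g$, so a first-moment bound on drift is enough. That mean lies within
$Lh_tG/2$ of the current gradient, which has norm at most $G$. Drift therefore
costs at most another $Lh_t^2G^2/2$, and the descent term is kept whole.
Table~\ref{tab:compare} lists what this removes from the original proof.

\begin{table}[ht]
\centering\small
\caption{The two proofs compared. Lemma numbers in the middle column are those
of \citet{cha2026}.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Original proof & This paper\\
\midrule
Projection & Lemmas 1 and 2 & factored out in \eqref{eq:onestep}\\
Client drift & mean square (Lemma 3), then $\sum_s s^2$ & triangle inequality\\
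Cross term & Young with weight $\rho_t$, then absorption & Cauchy--Schwarz\\
Expansion and step length & derived for each theorem & derived once\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

We state the result for the current task first and the result for earlier
tasks second. Proofs are in Appendix~\ref{app:proofs}. In bounds that contain
$\Delta_t$, expectations are conditional on the history before task $t$.
Averaging over that history gives the same bounds with $\E\Delta_t$.

\begin{theorem}[Task-wise convergence]\label{thm:conv}
Under Assumptions~\ref{as:smooth}--\ref{as:rho}, for every task $t$ and every
$\eta_t>0$,
\begin{equation}\label{eq:conv}
\frac1{E_t}\sum_{e=1}^{E_t}\E\bigl\|\nabla f^{(t)}(W^{(t,e-1)})\bigr\|^2
\le
\frac{\Delta_t}{\rho_tE_th_t}+\frac{Lh_tG^2}{\rho_t}.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{theorem}[Cumulative forgetting; \citealp{cha2026}]\label{thm:forget}
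Under Assumptions~\ref{as:smooth}--\ref{as:moment} and \ref{as:beta}, for
every $\tau<T$,
\begin{equation}\label{eq:forget}
\E f^{(\tau)}(W^{(T)})-\E f^{(\tau)}(W^{(\tau)})
\le
G^2\sum_{t=\tau+1}^TE_t\Bigl(\beta_\tau^{(t-1)}h_t+\frac L2h_t^2\Bigr).
\end{equation}
Of Assumption~\ref{as:smooth}, only its consequence \eqref{eq:upper} is needed
here.
\end{theorem}

For $T\ge2$, let $\mathrm{FT}_{\mathrm{loss}}(T)$ be the mean of the left side
of \eqref{eq:forget} over $\tau=1,\dots,T-1$, and let $\bar\beta_T$ be the
mean of $\beta_\tau^{(t-1)}$ over all pairs $\tau<t\le T$.

\begin{corollary}[Stability--plasticity trade-off]\label{cor:rate}
Under Assumptions~\ref{as:smooth}--\ref{as:beta}, the choice
$\eta_t=1/(LS_t\sqrt{E_t})$ gives
\[
\frac1{E_t}\sum_{e=1}^{E_t}\E\bigl\|\nabla f^{(t)}(W^{(t,e-1)})\bigr\|^2
\le\frac{L\Delta_t+G^2}{\rho_t\sqrt{E_t}} .
\]
If in addition $E_t=E$ for all $t$, then
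\[
\mathrm{FT}_{\mathrm{loss}}(T)\le
\frac{TG^2\bar\beta_T}{2L}\sqrt E+\frac{TG^2}{4L}.
\]
\end{corollary}

\noindent\textbf{Remarks.}
Bound \eqref{eq:conv} halves the first term of \eqref{eq:original}, keeps the
second, and drops the third. A cruder drift estimate gives a better result for
the following reason. Giving up half of the descent term doubles both the
initial gap and the curvature error in the final bound. Paying for drift
directly doubles only the curvature error. The price is the inequality
$\|\nabla f^{(t)}\|\le G$, which follows from the assumptions and which
\citet{cha2026} already use in their forgetting proof.

\section{Conclusion}
We derived the convergence and forgetting guarantees of FedProTIP from a
single estimate for one communication round. The number of clients, their
heterogeneity, and their local trajectories enter only through the second
moment and the bias of one averaged gradient. Bounding that bias by the
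triangle inequality shortens the proof and strengthens the convergence
theorem.

\appendix

\section{Assumptions}\label{app:assumptions}

These are the five assumptions of \citet{cha2026}, in the form in which their
proofs use them. Each applies to all tasks and clients, and conditions on
iterates hold almost surely.

\begin{assump}[Smoothness]\label{as:smooth}
The gradient $\nabla f_k^{(t)}$ is $L$-Lipschitz.
\end{assump}

\begin{assump}[Unbiased sampling]\label{as:unbiased}
Given the history before a round of task $t$ and client $k$'s earlier samples
in that round, $\xi_k^s$ has law $\mathcal D_k^{(t)}$. For every task $r$ and
every visited iterate $W$,
$\E_{\xi\sim\mathcal D_k^{(r)}}\nabla\ell(W;\xi)=\nabla f_k^{(r)}(W)$.
\end{assump}

\begin{assump}[Bounded second moment]\label{as:moment}
For every task $r$ and every visited iterate $W$,
$\E_{\xi\sim\mathcal D_k^{(r)}}\|\nabla\ell(W;\xi)\|^2\le G^2$.
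\end{assump}

\begin{assump}[Projected-gradient adequacy]\label{as:rho}
There is a constant $\rho_t\in(0,1]$ with
$\|P^{(t-1)}\nabla f^{(t)}(W)\|^2\ge\rho_t\|\nabla f^{(t)}(W)\|^2$
at $W=W^{(t,e-1)}$ for $e=1,\dots,E_t$.
\end{assump}

\begin{assump}[Interference]\label{as:beta}
For $\tau<t$ there is a constant $\beta_\tau^{(t-1)}\in[0,1]$ with
$\|P^{(t-1)}\nabla f^{(\tau)}(W)\|\le\beta_\tau^{(t-1)}\|\nabla f^{(\tau)}(W)\|$
at $W=W^{(t,e-1)}$ for $e=1,\dots,E_t$.
\end{assump}

Let $F$ be any local or global task loss. Integrating $\nabla F$ along a
segment and using Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:upper}
F(V)\le F(U)+\langle\nabla F(U),V-U\rangle+\tfrac L2\|V-U\|^2
\qquad\text{for all }U,V.
\end{equation}
By Assumptions~\ref{as:unbiased} and \ref{as:moment}, $\nabla F$ is the mean
of a random vector with second moment at most $G^2$, so
\begin{equation}\label{eq:G}
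\|\nabla F(W)\|\le G\qquad\text{at every visited iterate }W.
\end{equation}
Thus $|F(V)-F(U)|\le G\|V-U\|+\frac L2\|V-U\|^2$ for visited $U$ and $V$.
Every step has finite second moment, so all expected losses below are finite.

\begin{remark}[Relation to the original wording]
The original Assumption~1 is called $L$-smoothness and displays
\eqref{eq:upper}. Step~1 of the original convergence proof uses Lipschitz
gradients, and Appendix~\ref{app:smooth} shows that \eqref{eq:upper} cannot
take their place. The original Assumption~2 displays conditioning on the local
iterate only. The original proofs also condition on the starting point of the
round, and they use the mean-gradient identity for earlier tasks.
Assumption~\ref{as:unbiased} makes both uses explicit.
\end{remark}

\section{Proofs for the convergence analysis}\label{app:proofs}

\subsection{Auxiliary lemma}

Fix round $e$ of task $t$. Write $W=W^{(t,e-1)}$, $W^+=W^{(t,e)}$,
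$P=P^{(t-1)}$, and drop the index $t$ from $f$, $f_k$, $p_k$, $S$, $\eta$,
$h$, and $\rho$. Let $\E_e$ denote expectation given the history before the
round, so that $W$ and $P$ are fixed. Put $m=\E_e\bar g$, with $\bar g$ as in
\eqref{eq:onestep}. As an orthogonal projector, $P$ is symmetric and satisfies
$\langle Pv,v\rangle=\|Pv\|^2\le\|v\|^2$.

\begin{lemma}[One round]\label{lem:round}
Under Assumptions~\ref{as:smooth}--\ref{as:moment}:
\begin{enumerate}
\item[(a)] $\|m\|\le G$, and every task loss $F=f^{(r)}$ satisfies
\[
\E_eF(W^+)-F(W)\le-h\langle P\nabla F(W),m\rangle+\tfrac12Lh^2G^2;
\]
\item[(b)] $\|m-\nabla f(W)\|\le\tfrac12LhG$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $g_k^s$ has $\E_e\|g_k^s\|^2\le G^2$, and $\bar g$ is a convex
combination of them. By convexity, $\|m\|^2\le\E_e\|\bar g\|^2\le G^2$. Now
substitute $W^+-W=-hP\bar g$ into \eqref{eq:upper} and apply $\E_e$.

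(b) The point $W_k^s$ is reached from $W$ by $s$ steps, each of expected
length at most $\eta G$. Hence
\[
\|\E_eg_k^s-\nabla f_k(W)\|
=\bigl\|\E_e[\nabla f_k(W_k^s)-\nabla f_k(W)]\bigr\|
\le L\,\E_e\|W_k^s-W\|\le Ls\eta G .
\]
Average over $k$ and $s$ with weights $p_k/S$. The average of $s\eta$ is
$(S-1)\eta/2\le h/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
Let $v=\nabla f(W)$, so that $\|Pv\|\le G$ by \eqref{eq:G}.
Assumption~\ref{as:rho}, Cauchy--Schwarz, and Lemma~\ref{lem:round}(b) give
\[
\langle Pv,m\rangle=\|Pv\|^2+\langle Pv,m-v\rangle
\ge\rho\|v\|^2-\tfrac12LhG^2 .
\]
Lemma~\ref{lem:round}(a) with $F=f$ then yields
\[
\rho h\|\nabla f(W)\|^2\le f(W)-\E_ef(W^+)+Lh^2G^2 .
\]
Take expectations and sum over $e=1,\dots,E_t$. The loss differences telescope
to at most $\Delta_t$, and division by $\rho hE_t$ gives \eqref{eq:conv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forget}}

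\begin{proof}
Let $F=f^{(\tau)}$ with $\tau<t$. Assumption~\ref{as:beta} and \eqref{eq:G}
give $\|P\nabla F(W)\|\le\beta_\tau^{(t-1)}G$. By Cauchy--Schwarz and
Lemma~\ref{lem:round}(a), whose proof uses smoothness only through
\eqref{eq:upper},
\[
\E_eF(W^+)-F(W)\le\beta_\tau^{(t-1)}hG^2+\tfrac12Lh^2G^2 .
\]
Take expectations and sum over all rounds of tasks $\tau+1,\dots,T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Here $h_t=1/(L\sqrt{E_t})$, and \eqref{eq:conv} becomes the first claim. When
$E_t=E$, each pair $\tau<t$ contributes
$(G^2/L)(\beta_\tau^{(t-1)}\sqrt E+\frac12)$ to \eqref{eq:forget}. Add the
$T(T-1)/2$ contributions and divide by $T-1$.
\end{proof}

\section{The role of Lipschitz gradients}\label{app:smooth}

For nonconvex losses, \eqref{eq:upper} is weaker than
Assumption~\ref{as:smooth}. The example below shows that the original theorem
is false under this weaker reading. It is not used in the proofs above.

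\begin{proposition}[The one-sided bound is insufficient]
If Assumption~\ref{as:smooth} is replaced by \eqref{eq:upper} for each local
loss, then \eqref{eq:original} can fail.
\end{proposition}

\begin{proof}
Take one task in dimension one, so that $P=I$ and $\rho=1$. Use two clients of
equal weight with exact gradients, and let $W^{(0)}=0$, $S=2$, $\eta=1/100$,
and $E=10^4$. With $\phi(u)=\min\{1,\max\{0,u\}\}$, define
\[
f_1(x)=2x,\qquad f_2(0)=0,\qquad f_2'(x)=x-1-(2+\eta)\,\phi(x/\eta).
\]
Both functions $f_k(x)-x^2/2$ are differentiable and concave, so
\eqref{eq:upper} holds with $L=1$.

Client 1 moves $0\to-2\eta\to-4\eta$. Since $f_2'(0)=-1$ and $f_2'(\eta)=-3$,
client 2 moves $0\to\eta\to4\eta$. The server therefore returns to $0$ in
every round. Both derivatives have absolute value at most $3$ at all five
visited points, so we may take $G=3$.

The global loss $f=(f_1+f_2)/2$ has $f'(0)=1/2$, so the left side of
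\eqref{eq:original} equals $1/4$. Also $f(0)=0$ and $|f'(x)-x/2|\le1$, which
gives $f(x)\ge x^2/4-|x|\ge-1$ and $\Delta\le1$. With $h=1/50$, the right side
of \eqref{eq:original} is at most $0.01+0.18+0.0012<1/4$.
\end{proof}

\end{document}
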